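# Zero Extinction of One Plane Wave by Material Orientation in Three-Dimensional High-Frequency Scattering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Semmler, Pflug and Stingl reduce the extinction cross section of an absorbing particle by orienting a lossless crystal in a coating. In their planar setting the extinction can never vanish. It is shown that for the three-dimensional Maxwell system it can be made exactly zero. Let a positive, anisotropic, non-magnetic crystal and a spherical coating be given. For every sufficiently large wavenumber and each single plane wave, a measurable arrangement of three orientations of the crystal is constructed such that the total field equals the incident wave outside the coating and vanishes on the particle. The arrangement depends on the wave and has structure on arbitrarily fine scales. A restriction on the wavenumber is necessary in general.

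## 1 Introduction

In [23] an absorbing particle is surrounded by a non-magnetic anisotropic material, whose local orientation is optimized to reduce the extinction of one plane wave. In two dimensions the computed extinction drops to 11.86% of its initial value if all angles are allowed, and to 85.69% with four angles. Three-dimensional problems are named there as a next step; for recent computational work see [18].

Exact cloaks for arbitrary objects are known from transformation optics [10, 20], but they need singular permittivity and permeability. Their regularizations are only approximate [19]. With bounded media one can cancel the far field in finitely many directions [5], while exact non-scattering is subject to strong obstructions [7]. An absorbing object poses a further difficulty, since any absorption contributes to the extinction [15]. The field must therefore vanish on the object, which unique continuation forbids in piecewise Lipschitz media [4].

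For rougher coefficients unique continuation can fail in three dimensions [14, 22]. There are even compactly supported solutions, for scalar equations [9] and for the Maxwell system with variable anisotropic permittivity and permeability [8]. These examples prescribe neither an incident wave nor the materials.

In this paper we determine how far the cloaking results of [23] can be improved in three dimensions when no mesh or regularization is imposed. At high frequency the optimal extinction is zero, and it is attained with three orientations. The anisotropy may be arbitrarily weak and the coating arbitrarily thin, at the price of a higher frequency. To our knowledge, no exact cloak for an absorbing object with a bounded, positive, non-magnetic coating was known, even for one wave and a free choice of tensors.

The concept is as follows. We construct a trapped field in a thin layer that encloses the particle. A large multiple of it dominates the incoming wave, which can then be switched off inside the layer by a small change of the permittivity. The remaining scattered field is removed by a gluing argument. Finally the permittivity is replaced by a polycrystal without altering the field outside the coating.

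The cascade of modes in the trapped field follows the idea of Pliś and Miller [14, 22], and its two-sided form that of [9, 12]. The algebraic solution of an underdetermined equation in Section 4 is in the spirit of [11], and the exhaustion by small balls is familiar from convex integration [16].

Section 2 contains the state equation and the results we quote. The main theorem is stated in Section 3. Section 4 develops the gluing and replacement arguments, Section 5 constructs the trapped field, and Section 6 assembles the cloak.

Throughout, $E_1,E_2$ are the real and imaginary parts of a vector $E$, the dot product is bilinear, and the subscript $T$ marks tangential parts. We fix a smooth nondecreasing function $\chi$ which is $0$ on $(-\infty,0]$, is $1$ on $[1,\infty)$, and is analytic on $(0,1)$.

## 2 Prerequisites

The particle is $\Omega_P=\{|x|<r_0\}\subset\mathbb R^3$ and the design domain is $\Omega_D=\{r_0<|x|<r_1\}$. The permeability is $1$ everywhere. The permittivity $\varepsilon$ equals $I$ for $|x|>r_1$ and is real in $\Omega_D$. In $\Omega_P$ it is a bounded symmetric tensor $\varepsilon_P$ with $\operatorname{Im}\varepsilon_P\ge0$. The total field $E\in H_{\rm loc}(\operatorname{curl})$ solves
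$$\operatorname{curl}\operatorname{curl}E=\omega^2\varepsilon E, \tag{2.1}$$
and $E-E_I$ is outgoing. Here $E_I=p\,e^{i\omega d\cdot x}$ with $|d|=1$, $p\in\mathbb C^3$, $|p|=1$ and $p\cdot d=0$.

With the far field $E_\infty$, the extinction is
$$W^{\rm ext}=\frac\omega2\int_{\Omega_P}(\operatorname{Im}\varepsilon_P)E\cdot\bar E\,dx+\frac12\|E_\infty\|_{L^2(S^2)}^2 .$$
By the energy identity both terms vanish for the difference of two solutions. Hence $W^{\rm ext}$ is well defined even if $E$ is not unique.

From now on, a *solution* $(E,\varepsilon)$ on an open set satisfies (2.1) with a real, symmetric, bounded and uniformly positive $\varepsilon$. Its *Cauchy data* on a surface are $E_T$ and $(\operatorname{curl}E)_T$. We use the following known results.

**(T1) Regularity and solvability.** Solutions are smooth, or analytic, where $\varepsilon$ is, with the usual interior estimates. For real $\varepsilon$ the outgoing problem satisfies the Fredholm alternative [21]. It is uniquely solvable if $\varepsilon$ is smooth apart from jumps across finitely many concentric spheres [4].

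**(T2) Homogenization** [2]. For a compact set $\mathcal G$ of positive tensors, let $\mathcal G^*$ be the set of constant H-limits of $\mathcal G$-valued fields. It is closed and contains the effective tensors of periodic mixtures of its elements. Every continuous $\mathcal G^*$-valued field is an H-limit of $\mathcal G$-valued fields.

Let $\varepsilon_n$ H-converge to $\varepsilon$, for instance by converging almost everywhere with uniform bounds. Let $E_n\rightharpoonup E$ in $H_{\rm loc}(\operatorname{curl})$, with residuals in (2.1) tending to $0$ in $L^2$. By the div-curl lemma, $(E,\varepsilon)$ is a solution and $\varepsilon_nE_n\cdot\bar E_n\to\varepsilon E\cdot\bar E$ in distributions.

**(T3) Linear Cauchy–Kovalevskaya theorem** [24]. Consider $\partial_tv=A_1\partial_xv+A_2\partial_yv+A_0v+g$. Let the coefficients, $g$ and $v(t_0)$ be bounded, continuous in $t$, and holomorphic in $(x,y)$ on the complex $b$-neighborhood of a real set. A unique solution exists on the $b'$-neighborhood as long as $C(\|A_1\|+\|A_2\|)|t-t_0|\le b-b'$, where $C$ is absolute. It is bounded by a multiple of $\|v(t_0)\|+\|g\|$ and depends smoothly on parameters.

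For analytic $\varepsilon$, equation (2.1) and the two divergence conditions form such a system for $(E,\operatorname{curl}E)$ near an analytic surface. Its coefficients $A_1,A_2$ do not depend on $\omega$.

**(T4) Nagano's theorem** [17]. A Lie algebra of analytic vector fields has a unique maximal integral manifold through each point. In particular, its rank is constant along curves tangent to the span of two pointwise independent members.

**(T5) Nash–Kuiper theorem** [13]. A strictly short embedding of a closed Riemannian surface in $\mathbb R^3$ is a uniform limit of isometric $C^1$ embeddings.

## 3 The material optimization problem

Let $\lambda_1,\lambda_2,\lambda_3>0$ be the principal permittivities of the crystal, not all equal. The admissible set consists of three of its orientations:
$$\mathcal G=\{\operatorname{diag}(\lambda_1,\lambda_2,\lambda_3),\ \operatorname{diag}(\lambda_3,\lambda_1,\lambda_2),\ \operatorname{diag}(\lambda_2,\lambda_3,\lambda_1)\}.$$
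We minimize $W^{\rm ext}$ over measurable maps $\varepsilon:\Omega_D\to\mathcal G$.

**Theorem 3.1** (exact cloaking). *There is $\omega_0=\omega_0(\mathcal G,r_0,r_1)$ with the following property. For every $\omega\ge\omega_0$ and every plane wave $E_I$ there are a measurable $\varepsilon:\Omega_D\to\mathcal G$ and a field $E\in H_{\rm loc}(\operatorname{curl};\mathbb R^3)$ satisfying (2.1) such that*
$$E=E_I\ \text{ for }|x|>r_1,\qquad E=0\ \text{ in }\Omega_P .$$
*Thus this design has $W^{\rm ext}=0$ for every particle permittivity $\varepsilon_P$.*

Two standard arguments show that the dimension and the frequency matter. The second is the Faber–Krahn argument for transmission eigenvalues [6].

**Proposition 3.2** (obstructions). *Let the imaginary part of the particle's material tensor be definite.*

*a) In the planar model $\operatorname{div}(B\nabla u)+\omega^2u=0$ of [23], every real, bounded, uniformly positive coating has $W^{\rm ext}>0$.*

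*b) In three dimensions let $1\le\lambda_i\le\lambda_{\max}$. Let $\mu_1$ be the first positive Maxwell eigenvalue of the perfectly conducting cavity $|x|<r_1$. If $\omega^2\lambda_{\max}<\mu_1$, then no orientation field has $W^{\rm ext}=0$.*

*Proof.* a) If $W^{\rm ext}=0$, then $\nabla u=0$, and hence $u=0$, on the particle. We may then replace the particle's tensor by $I$. Planar unique continuation for real measurable coefficients [1] gives $u\equiv0$, which is impossible.

b) If $W^{\rm ext}=0$, then $E=0$ in $\Omega_P$, and we may fill $\Omega_P$ with the crystal. The field $F=E-E_I$ vanishes for $|x|>r_1$ and solves $\operatorname{curl}\operatorname{curl}F-\omega^2F=\omega^2j$, where $j=(\varepsilon-I)E$. Since $F\ne0$, also $j\neq0$. Testing with $\bar E_I$ gives $\int j\cdot\bar E_I=0$.

Write $F=F_0+\nabla\varphi$ in the ball, with $\operatorname{div}F_0=0$ and $\varphi\in H_0^1$. Testing with the two parts gives $\int j\cdot\nabla\bar\varphi\le0$ and $\|F_0\|\le\omega^2\|j\|/(\mu_1-\omega^2)$. Therefore
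$$\frac{\|j\|^2}{\lambda_{\max}-1}\le\int j\cdot\bar E=\int j\cdot\bar F\le\frac{\omega^2\|j\|^2}{\mu_1-\omega^2},$$
which contradicts the assumption. ∎

The proof of Theorem 3.1 uses only the following property of the crystal. Much more is known about polycrystals with arbitrary orientations [3].

**Lemma 3.3** (isotropic interior point). *The set $\mathcal G^*$ contains an open ball $\mathcal O$ centered at an isotropic tensor $\varepsilon_*I$.*

*Proof.* Laminating $A\in\mathcal G^*$ with a fraction $\theta$ of $C\in\mathcal G$, with normal $n$, gives $A+\theta K(A,C,n)+O(\theta^2)$, where
$$K(A,C,n)=C-A-\frac{(C-A)n\otimes(C-A)n}{n\cdot Cn}.$$
Consider the group generated by cyclic permutations and sign changes of the coordinates. It preserves $\mathcal G$, and its invariant symmetric tensors are isotropic. In the part of a centered cube where $|x_i|$ is the largest coordinate, place the element of $\mathcal G$ with $\lambda_1$ in position $i$. This periodic mixture is invariant, so $\mathcal G^*$ contains an isotropic tensor.

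For $C=\operatorname{diag}(\lambda_1,\lambda_2,\lambda_3)$ put
$$\tau_i(s)=\operatorname{tr}K(sI,C,e_i)=\operatorname{tr}C-\lambda_i-s-s^2/\lambda_i .$$
This function decreases for $s>0$ and has one positive zero $s_i$. Suppose that all $s_i$ were equal to $s$. Then each $\lambda_i$ solves $\lambda+s^2/\lambda=\operatorname{tr}C-s$. So the $\lambda_i$ take two values $a\ne b$, with $ab=s^2$ and $a+b=\operatorname{tr}C-s$. The second equation gives $s\in\{a,b\}$, contradicting the first. Hence $s_i\neq s_j$ for some $i,j$.

Sum $K(A,\cdot,\cdot)$ over the group orbit of $(C,e_i)$. Repeated lamination is a consistent one-step scheme for this vector field in $A$, so its forward trajectories stay in the closed set $\mathcal G^*$. On the isotropic line the field is a positive multiple of $\tau_i(s)I$. Flowing first to $s_i$ and then to $s_j$, we find $sI\in\mathcal G^*$ for all $s$ between them. Choose such an $\varepsilon_*\notin\{\lambda_1,\lambda_2,\lambda_3\}$ with $\tau_i(\varepsilon_*)\tau_j(\varepsilon_*)<0$.

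Suppose a symmetric $Y$ satisfies $Y:K(\varepsilon_*I,C,n)\ge0$ for all $C\in\mathcal G$ and all $n$. Averaging over the two orbits above gives $\operatorname{tr}Y=0$. Then every orbit average vanishes, so all the inequalities are equalities. With $\Delta=C-\varepsilon_*I$, this means $Y=(Y:\Delta)\Delta^{-1}C\Delta^{-1}$. Taking the trace gives $Y=0$.

Thus finitely many of the tensors $K(\varepsilon_*I,C,n)$ positively span all symmetric tensors. Write a small symmetric $Z$ as a nonnegative combination of them, with continuous coefficients of size $O(|Z|)$. The corresponding laminations produce $\varepsilon_*I+Z+O(|Z|^2)$, continuously in $Z$. Brouwer's theorem completes the proof. ∎

## 4 Designing the material from the field

For a smooth complex field $E$ we write
$$D=\omega^{-2}\operatorname{curl}\operatorname{curl}E,\qquad q(E)=\operatorname{Im}(\bar E\cdot D).$$
The *flux* of $E$ through a closed surface is $\operatorname{Im}\int(\bar E\times\operatorname{curl}E)\cdot n$. We have
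$$\operatorname{div}\operatorname{Im}(\bar E\times\operatorname{curl}E)=-\omega^2q(E). \tag{4.1}$$
Solutions satisfy $q(E)=0$, and their flux is conserved.

Conversely, let $E_1,E_2$ be independent and $q(E)=0$. Let $R=D-\hat\varepsilon E$ be the residual for some real symmetric $\hat\varepsilon$. Regard $E,R$ as real $3\times2$ matrices, and put $E^+=(E^{\mathsf T}E)^{-1}E^{\mathsf T}$. The matrix $E^{\mathsf T}R$ is symmetric, so
$$\varepsilon=\hat\varepsilon+RE^++(RE^+)^{\mathsf T}-(E^+)^{\mathsf T}E^{\mathsf T}RE^+ \tag{4.2}$$
is symmetric and satisfies $\varepsilon E=D$. Moreover $|\varepsilon-\hat\varepsilon|\le3|R|/s_{\min}(E)$, where $s_{\min}$ is the smaller singular value.

### 4.1 Gluing of solutions

**Definition 4.1** (regular and tame points). A point is *regular* for a smooth solution if $E_1,E_2$ are independent there and $D_1,D_2$, together with their iterated Lie brackets, span $\mathbb R^3$ there.

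A point is a *simple degenerate point* if, after multiplying $E$ by a constant phase, $D_1=0$ there and
$$\det(e,Ge,G^2e)\ne0,\qquad e=D_2,\quad G=\nabla D_1 .$$
Points of either kind are called *tame*.

At a simple degenerate point $[D_2,D_1]=Ge$ and $[[D_2,D_1],D_1]=G^2e$, so the brackets still span. Also $G$ has rank two modulo $e$, and $Ge\notin\mathbb Re$. Hence the nearby points where $E_1,E_2$ are dependent form a transversally cut curve, to which $e$ is not tangent.

Both regularity and tameness are open conditions. An analytic solution on a connected set that is regular at one point is regular almost everywhere.

**Lemma 4.2** (correction by a gradient). *Let $D$ be divergence free, and let finitely many brackets $Z_j$ of $D_1,D_2$, including these two fields, span $\mathbb R^3$ on the support of a real field $V$. Then there is a function $\psi$, supported in $\operatorname{supp}V$, with*
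$$\operatorname{Im}(\nabla\bar\psi\cdot D)=\operatorname{div}V .$$
*It is a linear differential expression in $V$. Its coefficients are controlled by the derivatives of $D$ and a lower bound for $\sum Z_j\otimes Z_j$.*

*Proof.* Put $b_j=Z_j\cdot(\sum Z_i\otimes Z_i)^{-1}V$. Then $V=\sum b_jZ_j$. The $Z_j$ are divergence free, so $\operatorname{div}V=\sum Z_j\cdot\nabla b_j$. Expand each $Z_j\cdot\nabla$ into words in $D_1\cdot\nabla$ and $D_2\cdot\nabla$, and sort the words by their leftmost letter. This gives $\operatorname{div}V=D_1\cdot\nabla\alpha_1+D_2\cdot\nabla\alpha_2$. Take $\psi=\alpha_2-i\alpha_1$. ∎

Adding $\nabla\psi$ to $E$ leaves $D$ unchanged, so it changes $q(E)$ by exactly $\operatorname{div}V$.

**Lemma 4.3** (gluing). *Let $\mathcal C\cong\Sigma\times[-1,1]$ be a collar of a closed connected surface, and let $(E,\varepsilon)$ be a smooth solution which is tame on $\mathcal C$. Let solutions $(E_n,\varepsilon_n)$, with the same flux as $E$, converge to it in $C^\infty(\mathcal C)$.*

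*For large $n$ there is a solution equal to $(E,\varepsilon)$ near one prescribed face of $\mathcal C$ and to $(E_n,\varepsilon_n)$ near the other. Its permittivity tends uniformly to $\varepsilon$. Outside a closed null set, the permittivity is smooth and the field is regular.*

*Proof.* Interpolate the fields and the permittivities with a fixed cutoff function, obtaining $F$ and $\hat\varepsilon$. The residual $R$ is supported in the interior of $\mathcal C$ and tends to $0$ in $C^\infty$. By (4.1) we have $\int q(F)=0$, and compactly supported changes of $F$ preserve this. We make three such changes, each tending to $0$ in $C^\infty$.

Let $\Gamma$ and $\Gamma_n$ be the curves on which $E$ and $F$ degenerate. Locally $\Gamma_n=\{y_1=y_2=0\}$, with defining functions that converge in $C^\infty$ to defining functions of $\Gamma$.

*Step 1.* For $a=\frac12(y_1^2a_1+y_2^2a_2)$ we have, on $\Gamma_n$,
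$$a=0,\qquad\operatorname{curl}\operatorname{curl}a=\sum_i\nabla y_i\times(\nabla y_i\times a_i).$$
The planes orthogonal to $\nabla y_1$ and $\nabla y_2$ span the whole space. Using a partition of unity, we add such terms to $F$ so that $R=0$ on $\Gamma_n$. Then $q:=q(F)=\operatorname{Im}(\bar F\cdot R)$ vanishes there too.

*Step 2.* Near a point of $\Gamma$, choose a constant $\alpha$ and number the defining functions so that $X=\operatorname{Im}(e^{-i\alpha}D)$ satisfies $X\cdot\nabla y_1\ne0$. Here $D$ belongs to $F$. Let $\zeta$ be a member of a fine partition of unity, and solve
$$X\cdot\nabla\varphi=-\zeta q,\qquad\varphi=0\ \text{ on }\{y_1=0\}$$
in a flow box. Then $\nabla\varphi=0$ on $\Gamma_n$. Cut $\varphi$ off away from $\{y_1=0\}$, and add $e^{i\alpha}\nabla\varphi$ to $F$. After summing over the partition, $q(F)$ is supported in a fixed compact subset of $\operatorname{int}\mathcal C\setminus\Gamma$.

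*Step 3.* This open set is connected, and $\int q(F)=0$. The standard right inverse of the divergence gives $V\to0$, supported in a fixed compact subset of it, with $\operatorname{div}V=-q(F)$. By Lemma 4.2 we reach $q(F)=0$.

None of the changes alters $F$ on $\Gamma_n$, and the last two do not alter $R$ there. By transversality $\Gamma_n$ is still the degenerate set, and
$$s_{\min}(F)\ge c\min(1,\operatorname{dist}(\cdot,\Gamma_n)),\qquad|R|\le o(1)\min(1,\operatorname{dist}(\cdot,\Gamma_n)).$$
Formula (4.2) now gives the permittivity outside $\Gamma_n$. The bracket condition persists because $F\to E$ in $C^\infty$. ∎

### 4.2 Replacement by the crystal

**Proposition 4.4** (exact replacement). *Let $(E,\varepsilon)$ be a solution on a bounded open set $\Omega$, with $E\in L^2(\Omega)$. Suppose that, on an open subset of full measure, $\varepsilon$ is smooth with values in $\mathcal O$ and $E$ is regular. Then there are $\varepsilon':\Omega\to\mathcal G$ and $F\in H(\operatorname{curl};\mathbb R^3)$, vanishing outside $\Omega$, such that*
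$$\operatorname{curl}\operatorname{curl}F=\omega^2\big(\varepsilon'(E+F)-\varepsilon E\big)\mathbf 1_\Omega\quad\text{in }\mathbb R^3. \tag{4.3}$$

*Proof.* Let $Q$ be a ball of sufficiently small radius, and let $\varepsilon'$ have eigenvalues between $\min\lambda_i$ and $\max\lambda_i$. Split $H_0(\operatorname{curl};Q)$ into gradients and their $\varepsilon'$-orthogonal complement. The Maxwell form is negative definite on the first part and, by the Poincaré inequality, positive definite on the second. So the equation in (4.3), posed in $Q$, has a unique solution in $H_0(\operatorname{curl};Q)$, and
$$\|F\|_{H(\operatorname{curl};Q)}\le C\|(\varepsilon'-\varepsilon)E\|_{L^2(Q)}. \tag{4.4}$$
The constant is independent of $Q$ and $\varepsilon'$.

Suppose that $\bar Q$ lies in the given open set. Approximate $\varepsilon$ in $C^\infty(\bar Q)$ by polynomials. On the concentric ball $\frac12Q$, approximate each polynomial by $\mathcal G$-valued fields in the sense of H-convergence. By (4.4), (T1) and (T2), a diagonal sequence of the resulting solutions converges smoothly to $(E,\varepsilon)$ on compact subsets of $Q\setminus\frac12\bar Q$.

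All these solutions have zero flux through concentric spheres, so Lemma 4.3 glues one of them to $E$. Between $\frac12Q$ and the gluing collar the new field is analytic and regular somewhere. Thus a change with compact support in $Q$ has filled $\frac12Q$ with the crystal and preserved the hypothesis on the rest of $Q$.

Exhaust $\Omega$, up to a null set, by disjoint balls of this kind, and make the change in each. Repeat on the part that is not yet filled. After $m$ rounds this part has measure $(7/8)^m|\Omega|$, so the permittivities converge almost everywhere to some $\varepsilon':\Omega\to\mathcal G$.

In each ball of the first round, the accumulated correction satisfies (4.4) with the original $E$. The corrections are therefore bounded in $H(\operatorname{curl};\mathbb R^3)$, and a weak limit satisfies (4.3). ∎

## 5 A trapped field around the particle

**Proposition 5.1** (trapped field). *Let $0<r'<r''$. For all large $\omega$ there are an embedded layer $\mathcal S\cong\mathbb T^2\times(-t_\infty,t_\infty)$, compactly contained in $\{r'<|x|<r''\}$ and enclosing the origin, and a smooth solution $(w,\varepsilon_w)$ on $\mathcal S$ such that:*

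*a) $\varepsilon_w$ has values in $\mathcal O$, and $w$ and $\operatorname{curl}w$ tend to $0$ at $\partial\mathcal S$;*

*b) $w$ is regular almost everywhere;*

*c) $w$ is regular on entire tori $\mathbb T^2\times\{t\}$ arbitrarily close to either face.*

By a), the extension of $w$ by zero solves (2.1) in $\mathbb R^3$ and has zero flux.

### 5.1 The flat model

In coordinates $(x,y,t)$ we consider
$$E=\nabla u+\sigma a,\qquad H=m\operatorname{curl}a,\qquad D=\operatorname{curl}H,\qquad D=\varepsilon E. \tag{5.1}$$
For $\sigma=1$ this says $\operatorname{curl}m\operatorname{curl}E=\varepsilon E$. Smaller values of $\sigma$ will arise by rescaling. Regularity refers to this $D$. The model has $m=I$ and $\sigma=1$.

An *$x$-mode* with wavenumber $k$ and real profiles $f(t),g(t)$ is $u=fe^{ikx}$, $a=-\frac ikg\,e^{ikx}e_x$. It has
$$E=e^{ikx}\big(i(kf-\sigma g/k)e_x+f'e_t\big),\qquad D=e^{ikx}\big(i(g''/k)e_x+g'e_t\big). \tag{5.2}$$
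A *$y$-mode* is defined in the same way. At every level $t$ the model is the sum of an $x$-mode and a $y$-mode, with profiles even in $t$. We choose small $\vartheta,\kappa\in(0,\frac14)$, then a large even integer $J$, and then a large $\Lambda$.

*The guide.* Let $g_0$ be the even function with $g_0(s)=e^{-|s|}$ for $|s|\ge1$ and
$$g_0'(s)=-s\big(1-\chi(2|s|-1)+\chi(2|s|-1)e^{-|s|}/|s|\big).$$
Put $k_0^2=1+\kappa^2$, $g(t)=g_0(\kappa t)$ and $f=(g+g'')/k_0^2$. For $|t|\le1/\kappa$ take the $x$-mode with these data, plus $e^{-\vartheta\Lambda/4}$ times the corresponding $y$-mode. By (5.2) the sum is a solution for
$$\varepsilon^0=\operatorname{diag}\big(1,\,1,\,k_0^2/(1+g'''/g')\big)=I+O(\kappa^2).$$
For $t\ge1/\kappa$ we have $f=g=e^{-\kappa t}$, and from there on all modes have $f=g$. Put $t_0=(1+\Lambda)/\kappa$. On $[1/\kappa,t_0]$ we switch off the $y$-mode by the factor $1-\chi((\kappa t-1)/\Lambda)$. The remaining $x$-mode is mode $0$.

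*The cascade.* For $n\ge0$ and $0\le i<J$ let
$$k_{nJ+i}=2^n(1+i/J)k_0,\qquad\kappa_j=(k_j^2-\sigma)^{1/2},\qquad t_{j+1}=t_j+4\Lambda/\kappa_j .$$
Choose $J$ so that $\kappa_{j+1}\le(1+\vartheta/8)\kappa_j$ for all $j$. The levels $t_j$ have a finite limit $t_\infty$. Mode $j$ has wavenumber $k_j$. It is an $x$-mode for even $j$ and a $y$-mode for odd $j$.

On *stage $j$*, that is on $[t_j,t_{j+1}]$, put $s=\kappa_j(t-t_j)/\Lambda\in[0,4]$. Modes $j$ and $j+1$ have the profiles $(1-\chi(s-3))F_j$ and $\chi(s)F_{j+1}$, where
$$-\frac{F_j'}{F_j}=\kappa_j,\qquad-\frac{F_{j+1}'}{F_{j+1}}=(1-\chi(s-2))(1-\vartheta)\kappa_j+\chi(s-2)\kappa_{j+1}.$$
The function $F_j$ is continued from the previous stage, and $F_{j+1}=F_j$ at $s=\frac32$.

Without the factors $1-\chi(s-3)$ and $\chi(s)$, both modes solve (5.1) for one diagonal tensor $\hat\varepsilon(t)=I+O(\vartheta)$. Its tangential entries are $F_i''/(\kappa_i^2F_i)$ for $i=j,j+1$, and its last entry is $1$. For $1\le s\le3$ we take $\varepsilon^0=\hat\varepsilon$. These intervals and the guide are called *layered*.

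The other intervals, including $[1/\kappa,t_0]$ with $\hat\varepsilon=I$, are *switching intervals*. On each of them one amplitude is at most $e^{-\vartheta\Lambda/4}$ times the other. Hence $E_1,E_2$ are independent, and
$$|D-\hat\varepsilon E|\le Ce^{-\vartheta\Lambda/4}s_{\min}(E)$$
with $C$ independent of $j$ and $\Lambda$. Also $\operatorname{Im}(\bar E\cdot D)=0$ by (5.2), component by component. We define $\varepsilon^0$ by (4.2).

The result is a smooth solution for $|t|<t_\infty$, with $\varepsilon^0$ as close to $I$ as we wish. It has period $\ell_0=2\pi J/k_0$ in $x$ and $y$.

*Rescaling.* Block $n$ consists of the stages $nJ,\dots,nJ+J-1$. Put $c_n=F_{nJ}(t_{nJ})$, so that $c_n\le e^{-3\Lambda Jn}$. Replace the coordinates by $2^n(x,y,t-t_{nJ})$, and $(u,a)$ by $(u,2^na)/c_n$.

Block $n$ is then given by the formulas of block $0$, normalized in amplitude, with $\sigma=4^{-n}$. These formulas are smooth in $\sigma$ up to $\sigma=0$. So the rescaled blocks, with their adjacent stages, converge smoothly to a limit model. Below, *uniform* refers to the rescaled variables. In particular, $\varepsilon^0$ is uniformly bounded and holomorphic in $(x,y)$ on a strip of uniform width.

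**Lemma 5.2** (regularity of the model). *In each open switching interval, all levels outside a discrete set consist of regular points. The levels $\kappa|t|=\frac12$, and the level $s=2$ of each stage, contain a regular point. The statements about stages also hold for the limit model.*

*Proof.* Write
$$D=e^{ikx}(iAe_x+Qe_t)+e^{ily}(i\tilde Ae_y+\tilde Qe_t),\qquad Q'=kA,\quad\tilde Q'=l\tilde A .$$
With $\theta=ly-kx$ and $z=\cos\theta$, direct computation gives
$$N:=D_1\times D_2=\big(-\tilde A(\tilde Q+Qz),\ A(Q+\tilde Qz),\ A\tilde A\sin\theta\big)$$
and
$$\begin{aligned}N\cdot\operatorname{curl}N={}&(A'\tilde A-A\tilde A')(Q+\tilde Qz)(\tilde Q+Qz)\\&+A\tilde A\big[(Q'\tilde Q-Q\tilde Q')(2-z^2)+(QQ'-\tilde Q\tilde Q')z\big].\end{aligned}$$
Points where this does not vanish are regular. Its constant coefficient minus its $z^2$ coefficient is
$$3A\tilde A(Q'\tilde Q-Q\tilde Q'). \tag{5.3}$$
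At $s=2$ this is nonzero, because the two decay rates differ. At $\kappa|t|=\frac12$ the coefficient of $z$ is nonzero.

On an open switching interval, (5.3) is analytic. It is not identically zero, since the weaker profile is flat at one end and a nonzero exponential at the other. The field $Y=N\times e_t$ is tangent to the levels and lies in the span of $D_1,D_2$. Since one mode dominates,
$$Y\cdot\nabla\theta=-Q'(Q+\tilde Qz)+\tilde Q'(\tilde Q+Qz)\neq0 .$$
So on a level where (5.3) is nonzero, every trajectory of $Y$ meets a regular point. By (T4) the whole level is regular. ∎

### 5.2 Stability of the model

**Lemma 5.3** (perturbation of $m$). *There are $b,C,\eta_0>0$ with the following property. Let $\eta\le\eta_0$ and $\ell\in\ell_0\mathbb N$. Let $m$ be symmetric, real at real points and $\ell$-periodic in $x,y$. Suppose that it is holomorphic, with $|m-I|\le\eta$, on the complex $b$-neighborhood of $\mathbb R^2\times[-t_\infty,t_\infty]$.*

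*Then (5.1) with $\sigma=1$ has a smooth $\ell$-periodic solution for $|t|<t_\infty$, with $|\varepsilon-\varepsilon^0|\le C\eta$. It satisfies b) and c) of Proposition 5.1, and $E,H\to0$ as $|t|\to t_\infty$.*

*Proof.* We work in the rescaled variables. The symbol $O(\eta)$ covers any fixed number of derivatives, with constants independent of the block and of $\ell$.

*Step 1: levels.* In each switching interval choose finitely many regular levels that are $\delta$-dense in it. The number $\delta$ is fixed in Step 2. For all large $n$ use the levels chosen for the limit model. These levels have disjoint collars of uniform width, at most $\delta$, on which the model is uniformly regular. A *slab* is the region between two consecutive levels, together with their collars.

*Step 2: exact solutions on slabs.* Keep $\varepsilon=\varepsilon^0$, require $a_t=0$, and put $B=\operatorname{curl}a$. Then (5.1) becomes the following system for $v=(u,a_T,H_T,B_t)$:
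$$\partial_tu=E_t,\qquad e_t\times\partial_ta_T=B_T,$$
$$e_t\times(\partial_tH_T-\nabla_TH_t)=(\varepsilon^0E)_T,\qquad\partial_tB_t=-\operatorname{div}_TB_T .$$
Here $E_T=\nabla_Tu+\sigma a_T$, the component $E_t$ is determined by $(\varepsilon^0E)_t=\operatorname{curl}_TH_T$, and $(B_T,H_t)$ by $H=mB$. The constraint $B_t=\operatorname{curl}_Ta_T$ propagates. This system has the form (T3), uniformly for $\sigma\in[0,1]$.

In each slab, prescribe the model's value of $v$ at one level $t_*$. If $\delta$ is small, (T3) covers every slab that contains no layered interval.

In the other slabs choose $t_*$ in the layered interval. There $\varepsilon^0$ does not depend on $x,y$, so the principal coefficients are bounded independently of $b$. For large $b$ the solution reaches both ends of the layered interval and is still holomorphic on a strip of width $1$. A second application of (T3) covers the two short remaining pieces.

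The difference from the model has zero initial value and a source term $O(\eta)$. It is therefore $O(\eta)$.

*Step 3: fluxes.* For any pair $(u,a)$ put $\Phi=\operatorname{Im}(\bar uD-\sigma\bar a\times H)$. Then $\operatorname{div}\Phi=\operatorname{Im}(\bar E\cdot D)$. Let $\Phi^0$ be this field for the model.

For a slab solution, $\Phi-\Phi^0$ is divergence free. Its $t$-component vanishes at $t_*$, since $\Phi_t$ depends only on $u,a_T,H_T$ on that level. Hence
$$\Phi=\Phi^0+\operatorname{curl}\gamma,\qquad\gamma=\int_{t_*}^t(\Phi-\Phi^0)\times e_t\,dt=O(\eta).$$

*Step 4: gluing.* On a collar two slab solutions $(u^\pm,a^\pm)$ overlap. Interpolate them, and also $\gamma^\pm$, with one cutoff function of $t$. This gives $(u,a)$ and $\gamma$. The field
$$V=\Phi^0+\operatorname{curl}\gamma-\Phi(u,a)$$
is $O(\eta)$, is supported inside the collar, and has divergence $-\operatorname{Im}(\bar E\cdot D)$. By Lemma 4.2, adding some $\psi=O(\eta)$ to $u$ gives $\operatorname{Im}(\bar E\cdot D)=0$. The residual $D-\varepsilon^0E$ is $O(\eta)$, and (4.2) yields $\varepsilon=\varepsilon^0+O(\eta)$.

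*Step 5: conclusion.* For small $\eta$ the solution is regular on all collars, which gives c). It also remains regular at the individual points of Lemma 5.2.

Remove the collars, the levels $\kappa|t|\in\{\frac12,1\}$, and the levels where $s$ is an integer. On each remaining component the coefficients are analytic, and hence so is the solution. Each component borders on a regular point, which gives b).

Finally, in the original variables $|E|+|H|\le C2^nc_n$ on block $n$, and this tends to $0$. ∎

### 5.3 Proof of Proposition 5.1

Attach a small handle to a concentric sphere in $\{r'<|x|<r''\}$. Parametrize the resulting torus by $\mathbb R^2/(L\mathbb Z)^2$, with $L$ so large that the map is strictly short.

By (T5) and $C^1$ approximation with trigonometric polynomials, there is a nearby analytic embedding $\phi$ whose induced metric is as close to the flat one as we wish. It is homotopic to the first map within the shell, so it still encloses the origin.

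Let $\nu$ be its positively oriented unit normal, and let $\Xi$ be the Jacobian matrix of $\Theta(x,y,t)=\phi(x,y)+t\nu(x,y)$. For large $\omega$ choose $\ell\in\ell_0\mathbb N$ such that $\omega L/\ell\to\varepsilon_*^{-1/2}$. Pull $E$ back as a one-form under $X\mapsto\Theta(LX/\ell)$. Equation (2.1) becomes $\operatorname{curl}m\operatorname{curl}E=\tilde\varepsilon E$, with
$$m=\frac{\Xi^{\mathsf T}\Xi}{\det\Xi},\qquad\tilde\varepsilon=\Big(\frac{\omega L}{\ell}\Big)^2\det\Xi\ \Xi^{-1}\varepsilon\,\Xi^{-\mathsf T}.$$

As $\omega\to\infty$, the factor $L/\ell$ shrinks the $b$-neighborhood of Lemma 5.3 to the real torus $t=0$, where $\Xi$ is nearly a rotation. So for large $\omega$ the layer is embedded and the lemma applies. As $\tilde\varepsilon$ is close to $I$, we have $\varepsilon\in\mathcal O$. The field $D$ transforms as a vector field times a positive function, which preserves regularity. ∎

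## 6 Cloaking of a scatterer

### 6.1 Continuation of the incident wave

By (T3) we can fix $r'\in(r_0,r_1)$, independently of $\omega$, with the following property. Let $\varepsilon$ be analytic and close to $\varepsilon_*I$ on a fixed complex neighborhood of the shell $r'\le|x|\le r_1$. Then Cauchy data on $|x|=r_1$ that are restrictions of entire functions extend to a solution on this shell. Put $r''=(r'+r_1)/2$.

**Proposition 6.1** (tame continuation). *For large $\omega$, uniformly in $d$ and $p$, there is an analytic $\varepsilon^\flat$ on this shell, with values in $\mathcal O$ and as close to $\varepsilon_*I$ as required above, such that the solution $U$ with the Cauchy data of $E_I$ is tame on a sphere $\Sigma=\{|x|=r_2\}$ with $r''<r_2<r_1$.*

*Proof.* Let $U$ first be the solution for $\varepsilon=\varepsilon_*I$.

*Step 1: a nonvanishing current.* We claim that every point of $|x|=r_1$ has a real unit vector $\xi$ such that $u=\xi\cdot U$ satisfies
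$$u\ne0,\qquad j:=\operatorname{Im}(\nabla u/u)\ne0 \tag{6.1}$$
at that point.

On the sphere, $W=U-E_I$ equals $(\varepsilon_*^{-1}-1)(E_I\cdot n)n$. So $e^{-i\omega d\cdot x}U$ is nonzero there and independent of $\omega$. We can choose $\xi$ with $|u|\ge c$, and then $j_T=\omega d_T+O(1)$.

Since $(\operatorname{curl}W)_T=0$ and $\operatorname{div}W=0$, the normal derivative of $W$ is controlled by its tangential derivatives. As $|p\cdot n|\le|d_T|$, this gives $j=\omega d+O(\omega|d_T|+1)$.

The second estimate proves (6.1) where $|d_T|$ is small, and the first proves it elsewhere, for large $\omega$. By continuity, (6.1) holds at every point of a sphere $\Sigma$ with $r_2$ close to $r_1$.

*Step 2: all jets can be varied.* Let $\mathcal P$ be the span of the tensors $\gamma(|x|)M(x/|x|)$, with real polynomials $\gamma$ and real symmetric matrix polynomials $M$. For $\dot\varepsilon\in\mathcal P$, the variation $\dot U$ solves
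$$\operatorname{curl}\operatorname{curl}\dot U-\omega^2\varepsilon_*\dot U=\omega^2\dot\varepsilon U$$
with zero Cauchy data on $|x|=r_1$. Fix $x_0\in\Sigma$. We claim that finite jets at $x_0$ of $\dot\varepsilon$, and of the Cauchy data of $\dot U$ on $\Sigma$, can be prescribed independently.

The jet of $\dot\varepsilon$ is clearly arbitrary. By continuity and finite dimensionality we may allow smooth $\gamma$. It therefore suffices to reach all jets of Cauchy data with $\gamma\in C_c^\infty(r_2,r_1)$.

A real-linear functional that annihilates the reachable jets has the form
$$\operatorname{Re}\int_\Sigma(\dot U\times\operatorname{curl}P-P\times\operatorname{curl}\dot U)\cdot n,$$
where the Cauchy data of $P$ are distributions supported at $x_0$. Expand these data in vector spherical harmonics, and solve (2.1) with $\varepsilon=\varepsilon_*I$ term by term.

The coefficients of $P$ grow at most exponentially in the degree, while those of $U$ decay faster than any exponential. So $r\mapsto\operatorname{Re}\int_{|x|=r}MU\cdot P$ is well defined and smooth on $[r_2,r_1]$, and can be differentiated term by term. By Green's formula it vanishes for every $M$.

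Now regard $P$ as a formal power series in $s=|x|-r_2$. Its coefficients are differential expressions in the Cauchy data, so they are supported at $x_0$. We have shown that $\operatorname{Re}\big((\xi\cdot U)(\xi\cdot P)\big)=0$ for all real $\xi$.

Take $\xi$ as in (6.1). Then $\xi\cdot P=i\bar uf$ with a real series $f=f_0+sf_1+\cdots$. Both $\bar u$ and $\bar uf$ solve the Helmholtz equation. Hence
$$\Delta f+2\operatorname{Re}(\nabla u/u)\cdot\nabla f=0,\qquad j\cdot\nabla f=0 .$$

Suppose $(f_0,f_1)\neq0$. Let $h$ be the least integer such that $f_0$ has order at most $h$ and $f_1$ has order at most $h+1$. Let $\pi_0(\zeta),\pi_1(\zeta)$ be their homogeneous symbols of these degrees. Evaluate the second equation and its $s$-derivative at $s=0$, and eliminate $\partial_s^2f$ by the first. The terms of highest order give
$$i(j_T\cdot\zeta)\pi_0+j_n\pi_1=0,\qquad j_n|\zeta|^2\pi_0+i(j_T\cdot\zeta)\pi_1=0,$$
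with $j$ evaluated at $x_0$. The determinant $-(j_T\cdot\zeta)^2-j_n^2|\zeta|^2$ is a nonzero polynomial. So $\pi_0=\pi_1=0$, a contradiction.

Thus $f_0=f_1=0$, and $f=0$ by the first equation. This holds for an open set of vectors $\xi$, so $P=0$. The claim follows.

*Step 3: non-tame jets have codimension at least three.* Consider the space of jets at $x_0$, of a fixed high order, of a positive $\varepsilon$ and of Cauchy data on $\Sigma$. The derivatives of $E$ and $D$ used below are analytic functions on this space. By (6.1) only jets with $E(x_0)\ne0$ matter.

Let $E_1,E_2$ be independent. Put $c=\det(D_1,D_2,[D_1,D_2])$ and $c_k=(D_1\cdot\nabla)^kc$. Since $D_1$ is divergence free, each $c_k$ is a sum of determinants of brackets. So $c_0=c_1=c_2=0$ at a point that is not regular.

To see that these three conditions are independent, put, at $x_0$,
$$\nu=D_1,\qquad N=D_1\times D_2,\qquad y=N\times\nu,\qquad M=N\otimes y+y\otimes N .$$
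Let $\rho=\nu\cdot(x-x_0)$. Vary $\varepsilon$ by $\rho^{k+1}M$, keeping the Cauchy data on the plane $\rho=0$ fixed. Since $M\nu=0$, the field $D$ varies by $\rho^{k+1}ME+O(\rho^{k+2})$. At $x_0$ this leaves $c_i$ unchanged for $i<k$, and changes $c_k$ by
$$(k+1)!\,|\nu|^{2k}\,N\cdot M\varepsilon^{-1}y=(k+1)!\,|\nu|^{2k}|N|^2\,y\cdot\varepsilon^{-1}y>0 .$$
So these non-tame jets lie in a submanifold of codimension three.

The jets for which $(E_1,E_2)$ has rank one form a connected analytic submanifold of codimension two. Indeed, for fixed $\varepsilon$ the value $E(x_0)$ is a linear surjective function of the data.

On this submanifold the analytic function $\det(e,Ge,G^2e)^2$ is not identically zero. For $\varepsilon=\varepsilon_*I$, sums of real plane waves realize any $e$ and any trace-free $G$. Hence its zero set is a countable union of submanifolds of codimension at least three.

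*Step 4: conclusion.* By Step 2 and compactness of $\Sigma$, there is a finite-dimensional subspace $\mathcal P_0\subset\mathcal P$ that varies all jets at every point of $\Sigma$. Send $(\dot\varepsilon,x)\in\mathcal P_0\times\Sigma$ to the jet at $x$ belonging to $\varepsilon_*I+\dot\varepsilon$. For small $\dot\varepsilon$ this map is a submersion into the bundle of jets over $\Sigma$.

By Step 3, the preimage of the non-tame jets has dimension at most $\dim\mathcal P_0-1$. Its projection to $\mathcal P_0$ is a null set. Choose a small $\dot\varepsilon$ outside it, and put $\varepsilon^\flat=\varepsilon_*I+\dot\varepsilon$. ∎

### 6.2 Proof of Theorem 3.1

Let $\omega$ be so large that Propositions 5.1 and 6.1 apply with the radii $r',r''$ above. The field $U$ has zero flux, because $E_I$ has. Fix a collar $\mathcal C\subset\{r''<|x|<r_1\}$ of $\Sigma$ on which $U$ is tame. Extend $\varepsilon^\flat$ by $I$ outside its shell.

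*Step 1: the wave enters the layer.* By Proposition 5.1 c), there are sublayers $\mathcal S_n\subset\mathcal S$, adjacent to the outer face, with $|\mathcal S_n|\to0$. Each contains a collar $\mathcal C_n$ of a torus on which $w$ is regular. Let $\varepsilon_n=\varepsilon_w$ on $\mathcal S_n$, and $\varepsilon_n=\varepsilon^\flat$ elsewhere.

For large $n$ the outgoing problem for $\varepsilon_n$ is uniquely solvable, with a uniform bound. Otherwise there would be outgoing fields of unit $L^2$ norm on $|x|<2r_1$ whose sources, supported in $|x|\le r_1$, tend to zero. By (T2) and (T1) their weak limit is zero. By (T2) again they converge strongly, a contradiction.

Let $F_n$ be the outgoing solution of
$$\operatorname{curl}\operatorname{curl}F_n-\omega^2\varepsilon_nF_n=\omega^2(\varepsilon_n-\varepsilon^\flat)U .$$
The right-hand side tends to $0$ in $L^2$. So $U_n=U+F_n$ is a solution for $\varepsilon_n$ on $r'<|x|<r_1$, and $U_n\to U$ in $C^\infty(\mathcal C)$.

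*Step 2: zero flux.* Let $Y$ be the real solution for $\varepsilon^\flat$ with $Y_T=0$ and $(\operatorname{curl}Y)_T=n\times\operatorname{Re}U$ on $|x|=r_1$. Applying Step 1 to $Y$ and taking real parts gives real solutions $Y_n\to Y$.

The flux of $U_n+i\tau Y_n$ is affine in $\tau\in\mathbb R$. Its value at $0$ tends to $0$, and its slope tends to $\int_{|x|=r_1}|\operatorname{Re}U_T|^2>0$. So it vanishes at some $\tau_n\to0$. We replace $U_n$ by $U_n+i\tau_nY_n$.

*Step 3: removal of the scattered field.* For large $n$, Lemma 4.3 glues $U_n$, on the inner side of $\mathcal C$, to $U$ on the outer side. The resulting permittivity has values in $\mathcal O$. We fix such an $n$.

*Step 4: the wave is switched off.* For $\beta>0$, the field $U_n+\beta w$ is a solution for $\varepsilon_n$ from $\mathcal C$ down to and including $\mathcal C_n$. It equals $U_n$ near $\mathcal C$, so its flux is zero.

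On $\mathcal C_n$ we have $w+U_n/\beta\to w$ smoothly as $\beta\to\infty$. For large $\beta$, Lemma 4.3 therefore glues $U_n+\beta w$, on the outer side of $\mathcal C_n$, to $\beta w$ on the inner side. Again the permittivity has values in $\mathcal O$.

Continue with $(\beta w,\varepsilon_w)$ to the inner face of $\mathcal S$, and with the zero field beyond it. For $|x|>r_1$ take $E_I$. We have obtained a solution of (2.1) in $\mathbb R^3$ which equals $E_I$ outside the coating and vanishes on $\Omega_P$.

*Step 5: replacement by the crystal.* Let $\Omega$ be the region between the inner face of $\mathcal S$ and the sphere $|x|=r_1$. We check that the field is regular almost everywhere in $\Omega$.

- On the two collars this is part of Lemma 4.3.
- Outside $\mathcal S$, on either side of $\mathcal C$, the field is analytic and regular somewhere.
- On the inner side of $\mathcal C_n$ it follows from Proposition 5.1 b).
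- In the rest of $\mathcal S$ the field is $U_n+\beta w$. At a regular point of $w$, the relevant determinants are polynomials in $\beta$ with nonzero leading coefficient. By Fubini's theorem the field is regular almost everywhere for almost every $\beta$, and we choose such a $\beta$.

Proposition 4.4 now replaces the permittivity in $\Omega$ by a $\mathcal G$-valued one, without changing the field outside $\Omega$. In $\Omega_D\setminus\Omega$ the field is zero, and we use any element of $\mathcal G$. ∎

## 7 Concluding Remarks

For one plane wave of sufficiently high frequency, the three-dimensional version of the cloaking problem of [23] has optimal value zero. The optimum uses only three orientations, so a grayness penalty with these nodes costs nothing. In this regime there is no positive lower bound on the extinction that depends only on the materials, the shell and the wavenumber. Such a bound must also restrict the design, for example through a mesh or a regularity condition, or involve several waves.

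The theorem is an existence result. The threshold $\omega_0$ is not explicit, and nothing is claimed at the wavenumber used in the experiments of [23]. The designs have no smallest length scale, the field in the coating may be very large, and no stability under perturbations is proved. Whether one design can serve two prescribed waves, and whether two orientations suffice, is not settled here.

## References

[1] G. Alessandrini, *Strong unique continuation for general elliptic equations in 2D*, J. Math. Anal. Appl., 386 (2012).

[2] G. Allaire, *Shape Optimization by the Homogenization Method*, Springer, 2002.

[3] M. Avellaneda, A. V. Cherkaev, K. A. Lurie, and G. W. Milton, *On the effective conductivity of polycrystals and a three-dimensional phase-interchange inequality*, J. Appl. Phys., 63 (1988).

[4] J. M. Ball, Y. Capdeboscq, and B. Tsering Xiao, *On uniqueness for time harmonic anisotropic Maxwell's equations with piecewise regular coefficients*, arXiv:1201.2006.

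[5] A.-S. Bonnet-Ben Dhia, L. Chesnel, and S. A. Nazarov, *Non-scattering wavenumbers and far field invisibility for a finite set of incident/scattering directions*, Inverse Problems, 31 (2015).

[6] F. Cakoni, D. Colton, and H. Haddar, *Inverse Scattering Theory and Transmission Eigenvalues*, SIAM, 2016.

[7] F. Cakoni and M. S. Vogelius, *Transmission eigenvalues and non-scattering*, arXiv:2602.06250.

[8] M. N. Demchenko, *Nonunique continuation for the Maxwell system*, J. Math. Sci., 185 (2012).

[9] N. Filonov, *Second-order elliptic equation of divergence form having a compactly supported solution*, J. Math. Sci., 106 (2001).

[10] A. Greenleaf, Y. Kurylev, M. Lassas, and G. Uhlmann, *Full-wave invisibility of active devices at all frequencies*, Comm. Math. Phys., 275 (2007).

[11] M. Gromov, *Partial Differential Relations*, Springer, 1986.

[12] S. Krymskii, A. Logunov, and F. Pagano, *Eigenfunctions with double exponential rate of localization*, arXiv:2501.15354.

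[13] N. H. Kuiper, *On $C^1$-isometric imbeddings I, II*, Indag. Math., 17 (1955); J. Nash, *$C^1$ isometric imbeddings*, Ann. of Math., 60 (1954).

[14] K. Miller, *Nonunique continuation for uniformly parabolic and elliptic equations in self-adjoint divergence form with Hölder continuous coefficients*, Arch. Rational Mech. Anal., 54 (1974).

[15] O. D. Miller and F. Monticone, *Fundamental limits in photonics and electromagnetics: a tutorial*, arXiv:2605.24738.

[16] S. Müller and V. Šverák, *Convex integration for Lipschitz mappings and counterexamples to regularity*, Ann. of Math., 157 (2003).

[17] T. Nagano, *Linear differential systems with singularities and an application to transitive Lie algebras*, J. Math. Soc. Japan, 18 (1966).

[18] N. Nees, L. Pflug, and M. Stingl, *Material optimization of optical properties of particulate products by transition matrix method and sequential global programming*, arXiv:2611.25906.

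[19] H.-M. Nguyen and M. S. Vogelius, *Approximate cloaking using transformation optics for acoustic and electromagnetic waves*, arXiv:1901.09621.

[20] J. B. Pendry, D. Schurig, and D. R. Smith, *Controlling electromagnetic fields*, Science, 312 (2006).

[21] R. Picard, N. Weck, and K.-J. Witsch, *Time-harmonic Maxwell equations in the exterior of perfectly conducting, irregular obstacles*, Analysis, 21 (2001).

[22] A. Pliś, *On non-uniqueness in Cauchy problem for an elliptic second order differential equation*, Bull. Acad. Polon. Sci., 11 (1963).

[23] J. Semmler, L. Pflug, and M. Stingl, *Material optimization in transverse electromagnetic scattering applications*, arXiv:1707.04137.

[24] F. Treves, *Basic Linear Partial Differential Equations*, Academic Press, 1975.
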